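# A Rank Dichotomy for Stochastic Shortest Paths over Analytic Distribution Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the path most likely to meet a deadline, when the edge lengths are independent and come from a fixed parametric family. Define the *rank* of the family as the dimension spanned by the differences of its log-Laplace transforms. We consider families that depend analytically on a parameter in a compact box and satisfy standard regularity and computability conditions. Assuming the Exponential Time Hypothesis (ETH), we prove that the problem on acyclic graphs has a fully polynomial additive approximation scheme if and only if the rank is finite, and that the best exponent of $1/\epsilon$ grows linearly with the rank. For light-tailed families of rank at least three, the exact problem is NP-hard under non-uniform reductions, even if the deadline exceeds the mean of every path. We also show under ETH that, among non-constant computable laws with all moments and an exponentially light left tail, only the normal law has a location-scale family with a fully polynomial scheme.

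## 1 Introduction

A traveler must fix a route before learning its travel times, and wants the best chance of arriving by a deadline. Nikolova, Kelner, Brand and Mitzenmacher [19] found that the algorithms available for this problem change sharply with the distribution of the edge lengths. Poisson lengths need one deterministic shortest path computation. Normal lengths admit an exact $n^{O(\log n)}$ algorithm, provided some path is on time in expectation. For exponential and Bernoulli lengths they obtained approximation schemes that are not fully polynomial. They also observed that the problem mixes several sources of difficulty whose separate contributions were not understood.

This leaves a basic question. Are the Poisson and normal families really easier than the others, or only more convenient to calculate with? If they are easier, which property is responsible, and which other families have it?

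We answer these questions by a classification theorem. Log-Laplace transforms add along a path. If their differences span a space of dimension $r$, the law of a path is determined by its number of edges and $r$ additive statistics. For the normal family these are the mean and the variance. We show that for analytic families, under ETH, such a finite description is both sufficient and necessary for a fully polynomial scheme.

### 1.1 Our Results

Approximation always means additive error $\epsilon$ in the probability, with the deadline unchanged. Section 2 defines *smooth* and *analytic* families. Their parameters range over a compact box, and the normal, Poisson, gamma, exponential, Bernoulli and lognormal families are all analytic. Our algorithms work on acyclic graphs, and on all directed graphs when lengths are nonnegative. Our lower bounds hold on acyclic series-parallel graphs.

The main result is a dichotomy. **Under ETH, an analytic family has a fully polynomial approximation scheme (FPTAS) exactly when its rank $r$ is finite.** The best exponent of $1/\epsilon$ then lies between $cr-1$ and $2r+C$, for constants $c,C>0$ (Theorems 1 and 2). The lower bound makes no assumption on the right tail. If the rank is infinite and the means are finite and not all equal, an FPTAS is excluded at every confidence level. For example, it is excluded when all paths are on time with probability between 0.95 and 0.96 (Theorem 3).

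Rank also limits exact algorithms. For every smooth family of rank at least two, the exact problem is NP-hard under reductions with polynomial advice. For light-tailed smooth families of rank at least three, this holds even when the deadline exceeds the mean of every path (Theorem 4). So the quasi-polynomial algorithm of [19] extends to no such family, unless NP has circuits of quasi-polynomial size.

Section 5 treats lengths $\sigma_iZ_i$ that are scaled copies of one computable variable $Z$, which need not have a density. Under ETH there is no FPTAS for any non-constant $Z\ge0$ with a finite third moment. There is also none for any non-constant, non-normal $Z$ with all moments and an exponentially light left tail (Theorem 5).

Finally, under mild tail and continuity bounds, every analytic family has a scheme that is quasi-polynomial in $n/\epsilon$ (Theorem 6). For exponential lengths with means in $[1,2]$, its running time is optimal under ETH up to a $\log\log$ factor in the exponent (Theorem 7).

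### 1.2 Related Work

Nikolova [18] gave an FPTAS for normal lengths when the deadline can be met in expectation. For arbitrary nonnegative lengths, Li and Deshpande [14] and Li and Yuan [15] gave schemes that are polynomial for fixed $\epsilon$ and relax the deadline. Goel and Indyk [9] studied the related knapsack problem. De [5] solved it approximately without relaxing the capacity, in time quasi-polynomial in $1/\epsilon$ for Bernoulli sizes, and noted the lack of hardness results beyond those for deterministic knapsack. Loui [16] classified the *utility functions* for which the path problem separates over the edges. We know of no earlier classification by distribution family.

Several of our ingredients have precedents. Covers for sums of independent variables are studied in [4, 6, 13], and Section 5.2 adapts the moment matching of Daskalakis and Papadimitriou [4]. Lemma 4 is in the spirit of Hoeffding's theorem that extremal Bernoulli sums use few distinct parameters [11]. Lemma 6 uses exponential tilting, as in Bahadur and Rao [2]. Placing a subset sum target at the maximum of a concave function is a familiar device (see [10]), as are packing equations into digits [20] and squaring them [1]. Our contribution on the hardness side is to show that rank alone forces the on-time probability to contain definite quadratic forms of proportional dimension.

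## 2 Problem definitions and rank

### 2.1 Stochastic shortest path definition

Fix a family $(D_\theta)_{\theta\in\Theta}$ of laws on $\mathbb R$. Here $\Theta\subset\mathbb R^d$ is a compact box with rational corners and nonempty interior. An instance $I$ consists of a directed graph with $n$ nodes, terminals $S$ and $T$, a rational deadline $t$, and a rational $\theta_i\in\Theta$ for each edge $i$. The lengths $X_i\sim D_{\theta_i}$ are independent, and we seek an $ST$-path $\pi$ that maximizes
$$\Pr\Big(\sum_{i\in\pi}X_i\le t\Big).$$
A path is *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum. An FPTAS finds one in time polynomial in $1/\epsilon$ and the bit length $|I|$.

The *distance* between two laws is the supremum distance between their distribution functions. It does not increase when both are convolved with a third law.

### 2.2 Families and their rank

For an interval $J=[s_-,s_+]$ with $s_-\le0<s_+$, give signed measures the norm
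$$\|\nu\|_J=\int\max_{s\in J}e^{-sx}\,d|\nu|(x).$$
It dominates the total variation norm. The two agree on measures supported in $[0,\infty)$ when $s_-=0$. Write $\hat\nu(z)=\int e^{-zx}d\nu(x)$.

**Definition 1.** *A family is* smooth *if the following hold.*

- **(F1)** *For some $J$, the map $\theta\mapsto D_\theta$ is three times continuously differentiable in the norm $\|\cdot\|_J$.*
- **(F2)** *Either every $D_\theta$ is supported on the integers, or every $D_\theta$ has a nonzero absolutely continuous part.*
- **(F3)** *For some constant $a$, given rational $\theta$ and $\delta$, one can compute a finitely supported rational law within distance $\delta$ of $D_\theta$. The time is $\delta^{-a}$ times a polynomial in the bit length of $\theta$.*

*A smooth family is* analytic *if the map in (F1) extends real-analytically to a neighborhood of $\Theta$. It is* light-tailed *if (F1) holds with $s_-<0$.*

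**Definition 2.** *Let $K_\theta(s)=\log\hat D_\theta(s)$ for $0<s<s_+$. The* rank *of the family is*
$$r=\dim\operatorname{span}\{K_\theta-K_{\theta'}:\theta,\theta'\in\Theta\}.$$

The following families are analytic, with $a=2$, on compact boxes inside their usual parameter ranges.

| Family | Rank |
|---|---|
| Poisson; gamma with fixed scale | 1 |
| Normal | 2 |
| Normal plus an independent Poisson delay | 3 |
| $\sum_{j=1}^r j\cdot\mathrm{Poisson}(\theta_j)$, with independent terms | $r$ |
| Bernoulli; exponential; gamma with varying scale; lognormal | $\infty$ |

The finite ranks can be read off the transforms. For Bernoulli laws, $\partial_\theta K_\theta=\zeta/(1+\theta\zeta)$ with $\zeta=e^{-s}-1$, and these functions have distinct poles in $\zeta$. The other infinite ranks follow from the next lemma.

**Lemma 1.** *Let $Z$ be non-constant, with $K_Z(s)=\log\mathbf Ee^{-sZ}$ finite for small $s>0$. Suppose that either (a) $Z\ge0$ and $\mathbf EZ<\infty$, or (b) $Z$ has all moments and is not normal. As $\theta$ ranges over any interval $[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$, the functions $s\mapsto K_Z(\theta s)$ of small $s>0$ span a space of infinite dimension.*

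*Proof.* Suppose the span has finite dimension. It is then closed under pointwise limits, so it contains all derivatives in $\log\theta$.

(a) These derivatives are linearly dependent. Hence $k(u)=e^{-u}K_Z(e^u)$ satisfies a linear differential equation with constant coefficients on a half-line, and by analyticity on all of $\mathbb R$. Since $-\mathbf EZ\le k\le0$, the function $k$ is a trigonometric sum. But $K_Z$ is strictly convex and $K_Z(0)=0$, so $k$ is strictly increasing. This is a contradiction.

(b) The $j$th right derivative at $0$ is a linear functional on the span. It sends $K_Z(\theta s)$ to $(-\theta)^j\kappa_j$, where $\kappa_j$ is the $j$th cumulant. Distinct powers of $\theta$ are linearly independent, so only finitely many cumulants are nonzero. The characteristic function of $Z$ is therefore the exponential of a polynomial. By Marcinkiewicz's theorem [17] such a polynomial has degree at most two, so $Z$ is normal. ∎

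### 2.3 Computational conventions

Below, $C$ and exponents written $O(1)$ on $\delta,\epsilon,\Gamma,W$ depend only on the constant $a$ in (F3). Other implied constants, and the degrees of polynomials, may depend on the family.

**Fact 1.** *The law of a sum of $h$ independent members of the family can be computed within distance $\delta$, in time $\delta^{-O(1)}$ times a polynomial in $h$ and the bit length.*

To see this, apply (F3) with error $\delta/2h$ and convolve one term at a time. After each step, replace the result by $O(h/\delta)$ equally weighted quantiles.

We use two standard consequences of ETH [12; 3, Chapter 14].

- **(E1)** There is $\gamma>0$ for which the following cannot be decided in time $O(2^{\gamma v})$: does a system of at most $v$ equations in $v$ Boolean variables have a solution, where each equation says that a sum of at most three variables equals 1?
- **(E2)** There is no constant $b$ such that, for every $k$, the $k$-Clique problem on $v$ vertices can be solved in time $O(v^b)$.

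## 3 Stochastic shortest paths in finite rank

Let $M(n,\delta)$ be the least number of balls of radius $\delta$ that cover all convolutions of at most $n$ members of the family. We first reduce the algorithmic problem to bounding this number.

**Lemma 2.** *Suppose (F3) holds, and the graph is acyclic or the lengths are nonnegative. Then an $\epsilon$-optimal path can be found in time $\mathrm{poly}(|I|)\,\epsilon^{-O(1)}M(n,\epsilon/8n)^2$.*

*Proof.* Put $\delta=\epsilon/8n$. The law of a walk is the convolution of its edge laws, counted with repetition. For each $h<n$ and each node $x$, we keep a list of $h$-edge walks from $S$ to $x$, starting from the empty walk at $S$.

The candidates for a list are the one-edge extensions of walks kept at level $h-1$. Estimate the law of each candidate within $\delta$, using Fact 1. Keep the candidate if its estimate is more than $4\delta$ from all estimates already in that list.

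The true laws in a list are more than $2\delta$ apart, so a list has at most $M(n,\delta)$ entries. A discarded candidate is within $6\delta$ of a kept one. By induction, every $h$-edge walk from $S$ is within $6h\delta$ of a kept walk with the same endpoint. So the kept $ST$-walk with the best estimate loses at most $6n\delta+2\delta\le\epsilon$.

In an acyclic graph this walk is a path. With nonnegative lengths, deleting its cycles does not lower its value. ∎

Rounding the $r$ additive statistics does not directly bound $M$, since that would require a stable inversion of the Laplace transform. We show instead that every path law can be produced with boundedly many distinct parameters.

Call a set *definable* if it is given by a first-order formula over $\mathbb R$ in polynomials and analytic functions restricted to compact boxes. We use the following facts about such sets [7, 8; 22, Chapter 5].

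**Fact 2.** *Definable bijections preserve dimension. For a definable $X\subset\mathbb R^j\times\mathbb R^k$, the points of $\mathbb R^j$ with fiber of dimension $\ell$ form a definable set of dimension at most $\dim X-\ell$. In a definable family of sets, the members of dimension zero are finite and have bounded size.*

**Fact 3.** *In a definable family of subsets of a fixed box, each member of dimension at most $r$ can be covered by $O(\eta^{-r})$ balls of radius $\eta\le1$, with a uniform constant.*

**Lemma 3.** *Let $X\subset(\mathbb R^d)^k$ range over a definable family of sets of dimension at most $\ell$. If $A_1,\dots,A_k\subset\mathbb R^d$ have $m$ elements each, then $|X\cap(A_1\times\dots\times A_k)|=O(m^\ell)$, uniformly.*

*Proof.* We induct on $k$, the case $k=0$ being trivial. If $\ell=0$, use Fact 2. Otherwise, by Fact 2, boundedly many points of $A_1$ have a fiber of dimension $\ell$, and each contributes $O(m^\ell)$. Each of the other points, of which there are at most $m$, contributes $O(m^{\ell-1})$. ∎

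Now let the family be analytic of finite rank $r$. Choose a basis $\phi_1,\dots,\phi_r$ of the span in Definition 2 and write
$$K_\theta=K_{\theta_0}+\sum_jc_j(\theta)\phi_j.$$
The map $c=(c_1,\dots,c_r)$ is analytic, since it is an affine function of the values of $K_\theta$ at $r$ suitable points. By uniqueness of Laplace transforms, $D_{\theta_1}*\dots*D_{\theta_h}$ depends only on $h$ and $\sum_ic(\theta_i)$.

**Lemma 4.** *There is a constant $b$ such that every convolution of $h$ members of the family equals a convolution of $h$ members with at most $b$ distinct parameters.*

*Proof.* Call a tuple in $\Theta^h\subset\mathbb R^{dh}$ *canonical* if it is lexicographically largest among the tuples with its value of $\sum_ic(\theta_i)$. By compactness, every attained value has a canonical tuple. The set $Y_h$ of canonical tuples is definable and injects into $\mathbb R^r$, so $\dim Y_h\le r$.

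Every subsequence of a canonical tuple is canonical. Otherwise we could replace it, in place, by a larger one with the same sum, and this would enlarge the whole tuple.

Suppose a canonical tuple has a subsequence of $(r+1)m$ distinct entries. Cut this subsequence into consecutive groups $A_1,\dots,A_{r+1}$ of size $m$. Then $A_1\times\dots\times A_{r+1}\subset Y_{r+1}$, and Lemma 3 gives $m^{r+1}=O(m^r)$. So $m$ is bounded independently of $h$. ∎

**Theorem 1.** *For an analytic family of finite rank $r$, an $\epsilon$-optimal path can be found in time $\mathrm{poly}(|I|)\,\epsilon^{-2r-C}$, if the graph is acyclic or the lengths are nonnegative.*

*Proof.* By Lemma 4, every law to be covered has the form $D_{\theta_1}^{*m_1}*\dots*D_{\theta_b}^{*m_b}$ with $m\in\{0,\dots,n\}^b$. For fixed $m$, we may take $(\theta_1,\dots,\theta_b)$ lexicographically largest for its value of $\sum_jm_jc(\theta_j)$.

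The sets of such tuples, indexed by $m\in\mathbb R^b$, form a definable family, and each has dimension at most $r$. The law is an $O(n)$-Lipschitz function of the tuple by (F1). Fact 3 therefore gives
$$M(n,\delta)\le(n+1)^b\cdot O\big((n/\delta)^r\big),$$
and Lemma 2 completes the proof. ∎

## 4 Lower bounds from rank

In this section the family is smooth. We perturb the parameters of a fixed path and cancel the first-order change in its on-time probability. The second-order change then encodes a hard quadratic problem.

### 4.1 Blocks and frames

A *block* is a path of $q$ edges. Its $j$th edge has a rational base parameter $\theta^j$ in the interior of $\Theta$, and a coordinate direction $e^j$. For small $u\in\mathbb R^q$, let $B(u)$ be the convolution of the laws $D_{\theta^j+u_je^j}$. Write $B=B(0)$, and write $\dot B[u]$ for the derivative at $0$ in direction $u$.

Put $K=\sum_jK_{\theta^j}$, and let $\psi_j$ be the derivative of $K_\theta$ at $\theta^j$ in direction $e^j$. Then $\dot B[u]$ has total mass zero and transform $e^K\psi_u$, where $\psi_u=\sum_ju_j\psi_j$. The block is *nondegenerate* if the $\psi_j$ are linearly independent.

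**Fact 4.** *If $q\le r$, there is a nondegenerate block with $q$ edges. For an analytic family, its base parameters can be chosen in any nonempty open subset of $\Theta$.*

Indeed, otherwise all derivatives of $K_\theta$ would lie in a space of dimension less than $q$, and so would their integrals $K_\theta-K_{\theta'}$. For the second claim, a nonzero determinant $\det[\psi_j(s_k)]$ is analytic in the base parameters, so it cannot vanish on an open set.

Given $N\ge2$ and a rational deadline $t$, put
$$F(u_1,\dots,u_N)=\big(B(u_1)*\dots*B(u_N)\big)(-\infty,t].$$
At the origin, let $g$ be the derivative of $F$ in $u_1$, let $H_0$ be its second derivative in $u_1$, and let $H$ be its mixed derivative in $u_1,u_2$. Thus
$$g(u)=\big(\dot B[u]*B^{*(N-1)}\big)(-\infty,t],\qquad H(u,u')=\big(\dot B[u]*\dot B[u']*B^{*(N-2)}\big)(-\infty,t].$$
Let $L\ge2$ bound the total variation norms of the partial derivatives of $D_\theta$ up to order three. The partial derivatives of $F$ up to order three are then at most $L^3$ in absolute value. By symmetry and Taylor's theorem,
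$$F=F(0)+\sum_ig(u_i)+\frac12\sum_iH_0(u_i,u_i)+\sum_{i<j}H(u_i,u_j)+O\Big(L^3\big(\textstyle\sum_i\|u_i\|_1\big)^3\Big).\tag{1}$$

**Definition 3.** *A* frame *of dimension $R$, sign $\varsigma=\pm1$ and size $\Gamma$ consists of a block, $N$, $t$, and rational vectors $b_0,\dots,b_R\in\mathbb R^q$, such that:*

- *$L$, $N$, $q$ and all $\|b_j\|$ are at most $\Gamma$, and the base parameters are at least $1/\Gamma$ from the boundary of $\Theta$;*
- *$|g(b_0)|\ge1/\Gamma$;*
- *$\varsigma H(u,u)\ge\|c\|^2/\Gamma$ whenever $u=\sum_{j=0}^Rc_jb_j$ satisfies $g(u)=0$.*

**Lemma 5.** *Take a frame and finite nonempty sets $\Omega_1,\dots,\Omega_N$. For $x\in\Omega_i$, let $p_i(x)\in\mathbb Z^R$ and $w_i(x)\in\mathbb Z$ have entries of absolute value at most $W$, where $W\ge1$. Put*
$$Q(x_1,\dots,x_N)=\sum_iw_i(x_i)+2\varsigma\sum_{i<j}\langle p_i(x_i),p_j(x_j)\rangle.$$
*There is an acyclic series-parallel instance with $q\sum_i|\Omega_i|$ edges, whose paths correspond to the tuples $(x_i)$, with the following properties.*

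1. *For $\epsilon=(\Gamma W)^{-C}$, every $\epsilon$-optimal path maximizes $Q$.*
2. *Every path has $Nq$ edges and value within $1/W$ of $F(0)$. Every edge parameter is within $1/W$ of its base parameter.*
3. *The instance can be built in polynomial time from these data and the entries of $g,H_0,H$, given to $C\log(\Gamma W)$ bits. Those bits can be computed in time $(\Gamma W)^C$ times a polynomial in $Nq$ and the bit length of the frame.*

*Proof.* Put $\bar b_0=b_0/g(b_0)$, and $\bar b_j=b_j-g(b_j)\bar b_0$ for $j\ge1$. The matrix $A=[\varsigma H(\bar b_j,\bar b_k)]_{j,k\ge1}$ has all eigenvalues at least $1/\Gamma$. Define $Yp=\sum_{j\ge1}(A^{-1/2}p)_j\bar b_j$. Then
$$g(\bar b_0)=1,\qquad g(Yp)=0,\qquad H(Yp,Yp')=\varsigma\langle p,p'\rangle.$$
For a small $\lambda>0$ set
$$u_i(x)=\lambda Yp_i(x)+\frac{\lambda^2}{2}\Big(w_i(x)-H_0\big(Yp_i(x),Yp_i(x)\big)\Big)\bar b_0.$$
The graph has $N$ stages in series. Stage $i$ has one parallel block for each $x\in\Omega_i$, with law $B(u_i(x))$.

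Both $Y$ and $\bar b_0$ have norm $\Gamma^{O(1)}$. By (1), the path corresponding to $(x_i)$ has value
$$F(0)+\frac{\lambda^2}{2}Q(x_1,\dots,x_N)\pm\lambda^3(\Gamma W)^{O(1)}.$$
This remains true if the $u_i(x)$ are replaced by rational approximations within $\lambda^3$. Take $\lambda=(\Gamma W)^{-O(1)}$ so small that the error is at most $\lambda^2/16$, the parameters lie in $\Theta$, and property 2 holds. Since $Q$ is an integer, every $(\lambda^2/4)$-optimal path maximizes it.

The map $A\mapsto A^{-1/2}$ is $\Gamma^{O(1)}$-Lipschitz on symmetric matrices with eigenvalues at least $1/2\Gamma$. So it suffices to know $g,H_0,H$ within $(\Gamma W)^{-O(1)}$. Since the third derivatives of $F$ are bounded, finite differences give this accuracy, and Fact 1 evaluates them. ∎

### 4.2 Existence of frames

Fix a nondegenerate block. The $\psi_j$ are analytic and linearly independent, so their Wronskian has isolated zeros. Call a point $s\ne0$ in the interior of $J$ *regular* if the Wronskian does not vanish there. For regular $s$ there is a basis $f_0,\dots,f_{q-1}$ of $\mathbb R^q$ with
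$$\psi_{f_j}(z)=(z-s)^j+O(|z-s|^q).$$
Let $m_\ell=\mathbf E(i\xi)^\ell$, where $\xi$ is standard normal and $i$ is the imaginary unit.

**Lemma 6.** *Let $s$ be regular and $\tau=(NK''(s))^{-1/2}$. There are integer deadlines $t_N=-NK'(s)+O(1)$ and numbers $A_N$ such that, as $N\to\infty$,*
$$g(f_j)=A_N\tau^j\big(m_j+o(1)\big),\qquad H(f_j,f_k)=A_N\tau^{j+k}\big(m_{j+k}+o(1)\big).$$
*Here $A_N$ has the sign of $s$, and $|A_N|\ge e^{-O(N)}$.*

*Proof.* In the integer case, $\dot B[u]$ is supported on the support of $B$. This is because a nonnegative function $u\mapsto B(u)(\{x\})$ that vanishes at $0$ has derivative zero there. In particular $B$ is not a point mass, so $K''(s)>0$ in both cases of (F2).

In the integer case let $x_0+h\mathbb Z$ be the smallest lattice coset containing the support of $B$, and choose $t=t_N$ in $Nx_0+h\mathbb Z$. In the other case take the integer nearest to $-NK'(s)$.

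Each quantity in the lemma has the form $\nu(-\infty,t]$, where $\nu=\nu_0*B^{*(N-2)}$. The measure $\nu_0$ is fixed, has mass zero, and satisfies
$$\hat\nu_0(s+iy)=e^{2K(s)}(iy)^\ell(1+O(y))$$
near $y=0$, with $\ell=j$ or $\ell=j+k$.

*Tilting.* Put $d\tilde\nu=e^{-sx-NK(s)}d\nu$. Let $\chi(x)=e^{sx}\mathbf 1_{x\le0}$ if $s>0$, and $\chi(x)=-e^{sx}\mathbf 1_{x>0}$ if $s<0$. Since $\nu$ has mass zero, in both cases
$$\nu(-\infty,t]=e^{st+NK(s)}\int\chi(x-t)\,d\tilde\nu(x).\tag{2}$$
Put $\varphi(y)=\hat B(s+iy)/\hat B(s)$ and
$$E_N(y)=e^{iyt}\,e^{-2K(s)}\hat\nu_0(s+iy)\,\varphi(y)^{N-2}.$$
Fix a small $y_0>0$ such that $|\varphi(y)|\le e^{-K''(s)y^2/4}$ for $|y|\le y_0$.

*Inversion in the integer case.* The integral in (2) equals
$$\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\Lambda(s+iy)E_N(y)\,dy,\qquad\Lambda(z)=\frac h{1-e^{-hz}}.$$
By the choice of $h$, we have $|\varphi|\le\rho<1$ for $y_0\le|y|\le\pi/h$. That range contributes $O(\rho^N)$.

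*Inversion in the other case.* The absolutely continuous part gives $|\varphi|\le\rho<1$ for all $|y|\ge y_0$. Put $\eta=N^{-2q}$, and replace $\chi(x)$ by its average over $[x-\eta,x+\eta]$. This changes the integral by $O(\eta+|\tilde\nu|([t-\eta,t+\eta]))$.

By Esseen's concentration inequality [21, Chapter III], a law with characteristic function $f$ gives mass $O(\eta\int_{|y|\le1/\eta}|f|)$ to any interval of length $2\eta$. Applied to the tilt of $B^{*(N-2)}$, it shows that the change is $O(\eta+\rho^N)$. The new integral equals
$$\frac1{2\pi}\int_{\mathbb R}\frac{\sin\eta y}{\eta y}\,\Lambda(s+iy)E_N(y)\,dy,\qquad\Lambda(z)=\frac1z.$$
The range $|y|\ge y_0$ contributes $O(\rho^N/\eta)$.

*The main term.* All errors so far are $o(\tau^{\ell+1})$. On $|y|<y_0$ substitute $y=\tau x$. Since $t=-NK'(s)+O(1)$, we have $\tau^{-\ell}E_N(\tau x)\to(ix)^\ell e^{-x^2/2}$, with a bound $O(|x|^\ell e^{-x^2/8})$. By dominated convergence, the integral in (2) is
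$$\Lambda(s)(2\pi)^{-1/2}\tau^{\ell+1}\big(m_\ell+o(1)\big).$$
Take $A_N=e^{st+NK(s)}\Lambda(s)\tau/\sqrt{2\pi}$. In both cases $\Lambda(s)$ has the sign of $s$. ∎

**Corollary 1.** *For regular $s$ and all large $N$, the form $H$ is nonsingular, and there is a frame of sign $-1$ and size $e^{O(N)}$ whose vectors have $O(N)$ bits. Its dimension is $\lfloor q/2\rfloor$ if $s>0$, and $\lceil q/2\rceil-1$ if $s<0$.*

*Proof.* In the basis $\tau^{-j}f_j$, the form $H/A_N$ tends to $c\mapsto\mathbf E(\sum_jc_j(i\xi)^j)^2$. This limit is positive definite on the even indices and negative definite on the odd indices, with no cross terms. Hence it is nonsingular. Also $g/A_N$ tends to $1$ at index $0$, and to $0$ at the odd indices.

Take $b_0=f_0$. If $s>0$, add the basis vectors of odd index. Then $g(u)=0$ forces $c_0=o(\|c\|)$, and $A_N>0$, so $H(u,u)\le-\Omega(|A_N|)\|c\|^2$. If $s<0$, add the other basis vectors of even index. Now $A_N<0$, and the same inequality holds on the whole span. Rounding the vectors to $O(N)$ bits preserves these estimates. ∎

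For the normal family, $q\le2$, so a late deadline ($s<0$) gives dimension zero. This agrees with the quasi-convexity found in [19].

### 4.3 Approximation bounds

**Theorem 2.** *Assume ETH. There is $c>0$, depending only on $a$ and $\gamma$, with the following property. If a smooth family of rank $r$ admits an algorithm that finds an $\epsilon$-optimal path on acyclic series-parallel graphs in time $\mathrm{poly}(|I|)\,\epsilon^{-\beta}$, with $\beta\ge0$, then $\beta\ge cr-1$. In particular, $r$ is finite.*

*Proof.* Take any finite $q$ with $2\le q\le r$. By Corollary 1, for every large constant $N$ there is a fixed frame of sign $-1$ and dimension $R=\lfloor q/2\rfloor$.

Consider a system as in (E1). Split its variables evenly into $N$ groups, and let $\Omega_i$ be the set of assignments to group $i$. Split its equations evenly into $R$ groups. Combine the equations of each group into one, with weights $1,4,4^2,\dots$. Each original left side lies in $\{0,1,2,3\}$, so the combined system is equivalent to the original one.

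Let $p_i(x)\in\mathbb Z^R$ be the contribution of $x\in\Omega_i$ to the combined left sides, and subtract the right sides from $p_1$. With $w_i=-\|p_i\|^2$ we get
$$Q=-\Big\|\sum_ip_i(x_i)\Big\|^2.$$
So $\max Q=0$ exactly when the system is solvable. We may take $W=R\cdot16^{\lceil v/R\rceil}$.

Lemma 5 and the assumed algorithm decide the system in time
$$\mathrm{poly}(v,2^{v/N})\cdot2^{4C(1+\beta)v/R},$$
where the degree of the polynomial does not depend on $N$. Since $N$ can be arbitrarily large, (E1) forces $4C(1+\beta)\ge\gamma R\ge\gamma q/3$. Take $c=\min(1,\gamma/12C)$, which also covers $r\le1$. ∎

Theorems 1 and 2 give the main result.

**Corollary 2 (Dichotomy).** *Assume ETH. For an analytic family, the problem on acyclic graphs has an FPTAS if and only if the rank is finite. If the lengths are nonnegative, the same holds on all directed graphs.*

The instances above have a small, though constant, on-time probability. Analyticity lets us move them to any confidence level.

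**Theorem 3.** *Assume ETH, and let $0<p'<p''<1$. Take an analytic family of infinite rank whose means are finite and not all equal. There is no FPTAS, even on acyclic series-parallel instances in which every path has value in $(p',p'')$.*

*Proof.* Fix $k\ge2$, and put $R=k(k-1)$ and $q=2R+2$. Choose a number $\mu$ and parameters $\theta^-,\theta^+$ whose means are below and above $\mu$.

The tilted mean $-K_\theta'(s)$ is continuous in $\theta$, and increases to the mean as $s\downarrow0$. So there are $s_1>0$ and an open set of parameters near $\theta^+$ on which $-K'_\theta(s)>\mu$ for all $s\in(0,s_1]$. Choose a nondegenerate block in this set, and a regular $s\in(0,s_1)$.

As $N\to\infty$, we have $F(0)\le e^{st_N+NK(s)}\to0$, by strict convexity of $K$. Also $t_N\ge Nq\mu$ for large $N$. Hence, if all base parameters are moved to $\theta^-$ and the deadline is kept, $F(0)$ tends to $1$ by the law of large numbers.

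Fix $N\ge k^2$ so large that the first value is below $p'$, the second is above $p''$, and Corollary 1 applies. Now vary the base parameters, keeping $N$ and $t_N$ fixed. The quantities $F(0)$, $g$ and $\det H$ are analytic in them, and the last two are not identically zero. The condition $p'<F(0)<p''$ defines a nonempty open set. So it holds at a rational interior point with $g\ne0$ and $\det H\ne0$.

At this point $H$ has rank at least $q-2$ on $\ker g$. It is therefore definite on an $R$-dimensional subspace of $\ker g$. Take a basis of that subspace and one vector outside $\ker g$. Close rational approximations give a fixed frame of dimension $R$ and some sign $\varsigma$.

We reduce from $k$-Clique on a graph with vertex set $\{1,\dots,v\}$ and at least one edge.

- For each $i\le k$, one stage chooses a vertex $x_i$.
- For each pair $i<j$, one stage chooses an ordered pair $(x_{ij},x_{ji})$ of adjacent vertices.
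- Each remaining stage has a single choice, with vector $0$.

Index the $R$ coordinates by ordered pairs $(i,j)$ with $i\ne j$. In coordinate $(i,j)$, stage $i$ contributes $x_i$ and stage $\{i,j\}$ contributes $\varsigma x_{ij}$. Take $w=-\|p\|^2$ at every stage. For either sign,
$$Q=-\sum_{i\ne j}(x_i-x_{ij})^2,$$
so $\max Q=0$ exactly when there is a $k$-clique.

Apply Lemma 5 with $W=kv^2$. For large $v$ all path values lie in $(p',p'')$. An FPTAS would solve $k$-Clique in time $O(v^b)$ with $b$ independent of $k$, contrary to (E2). ∎

### 4.4 Exact bounds

**Theorem 4.** *For a smooth family of rank at least two, finding an optimal path in an acyclic series-parallel graph is NP-hard under polynomial-time reductions with polynomial advice. If the family is light-tailed and has rank at least three, this holds even when the deadline exceeds the mean of every path.*

*Proof.* Apply Corollary 1 with $q=2$ and $s>0$ for the first claim, and with $q=3$ and $s<0$ for the second. For every large $N$ we get a frame of dimension one, sign $-1$ and size $e^{O(N)}$.

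Take a Subset Sum instance of bit length $N$, and pad it with zeros to have items $a_1,\dots,a_N$. Let $\Omega_i=\{0,1\}$ and $p_i(x)=a_ix$, and subtract the target from $p_1$. With $w_i=-p_i^2$, we have $\max Q=0$ exactly when the instance is solvable. Take $W=2^{\Theta(N)}$.

By Lemma 5, the reduction runs in polynomial time given the frame and $O(N)$ bits of $g,H_0,H$. These depend only on $N$, and they form the advice.

In the second case, $t_N=-NK'(s)+O(1)$ exceeds the unperturbed mean $-NK'(0)$ by $\Omega(N)$. In a light-tailed family the mean is Lipschitz in $\theta$. So the perturbations change a path mean by only $O(N/W)$. ∎

## 5 Extensions and particular distributions

### 5.1 Arbitrary shapes: a characterization of the normal law

The lower bound extends to scale families that are not smooth, such as uniform or two-point lengths. The graph itself can supply the smoothing.

**Theorem 5.** *Assume ETH. Let $Z$ be non-constant, with a law that can be approximated as in (F3). Suppose that either*

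- *(a) $Z\ge0$ and $\mathbf EZ^3<\infty$, or*
- *(b) $Z$ is not normal, has all moments, and $\mathbf Ee^{-s_0Z}<\infty$ for some $s_0>0$.*

*Then the problem with lengths $\sigma_iZ_i$ has no FPTAS, even on acyclic series-parallel graphs. Here the $\sigma_i>0$ are rational inputs and the $Z_i$ are independent copies of $Z$. In contrast, normal lengths with arbitrary rational means and positive rational variances have an FPTAS on acyclic graphs.*

*Proof.* In case (a) put $s_0=1$. Let $Z'$ be an independent centered normal variable with the variance of $Z$, and let $f$ be its density. For $\theta\in[1,2]$, let $D_\theta$ be the law of $Z'+\theta Z$.

We check that this family is smooth, with $J=[0,s_0/3]$. For $j\le3$, the $j$th derivative of its density in $\theta$ is $\mathbf E[(-Z)^jf^{(j)}(x-\theta Z)]$. This has norm
$$O\big(\mathbf E[|Z|^j\max(1,e^{-2s_0Z/3})]\big)<\infty,$$
and it is continuous in $\theta$ by dominated convergence. So (F1) holds, and (F2) is clear. The third moment lets us compute the mean and variance of $Z$ within $\delta$ in time $\mathrm{poly}(1/\delta)$, by truncation. This gives (F3).

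By Lemma 1 the rank is infinite. The proof of Theorem 2 therefore excludes an FPTAS on instances in which all paths have the same number $h$ of edges.

Given such an instance, replace each summand $Z'$ by $m^2$ edges in series, each of scale $1/m$. By the Berry–Esseen theorem, their total is within distance $O(1/m)$ of $Z'+m\mathbf EZ$. Add $hm\,\mathbf EZ$, computed within $1/m$, to the deadline. Since $f$ is bounded, every path value changes by $O(h/m)$. Taking $m$ to be a large multiple of $h/\epsilon$, an FPTAS for lengths $\sigma_iZ_i$ would give one for these instances.

The normal case follows by standard rounding. Guess the largest edge variance $\sigma^2$ on an optimal path, and delete the edges of larger variance. Round the variances down to multiples of $\epsilon\sigma^2/n$. For each rounded total, find a path of least mean by dynamic programming. One of these paths has mean at most that of the optimum, and variance within a factor $1\pm\epsilon$ of it. It loses $O(\epsilon)$, since $|z|e^{-z^2/2}$ is bounded. ∎

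### 5.2 Infinite rank: a quasi-polynomial scheme

**Theorem 6.** *Take an analytic family with $d$ parameters. Suppose that, for some $\alpha\in(0,1]$ and uniformly in $\theta$, the moment $\mathbf E|X|^\alpha$ is bounded, and the laws are either integer-valued or have $\alpha$-Hölder distribution functions. If the graph is acyclic or the lengths are nonnegative, an $\epsilon$-optimal path can be found in time $\mathrm{poly}(|I|)\,2^{O(\log^{d+1}(n/\epsilon))}$.*

*Proof.* By Lemma 2 it suffices to bound $M(n,\delta)$. Extend $D_\theta$ holomorphically to a complex neighborhood of $\Theta$. Cover $\Theta$ by $O(1)$ cubes of half-side $\rho$ with centers in $\Theta$. Choose $\rho$ so small that $D_\theta$ is within total variation norm $1/4$ of $D_{\theta_0}$ on the polydisc of radius $2\rho$ around each center $\theta_0$. Within a cube write $\zeta=(\theta-\theta_0)/\rho$.

Given at most $n$ parameters, assign each to a cube containing it. Fix an integer $\ell\ge\log_2n$. For each cube, record its number of parameters, together with the following values to precision $2^{-\ell}$:

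- if it has at most $\ell$ parameters, the parameters themselves;
- otherwise, the sum over its parameters of each monomial in $\zeta$ of degree at most $\ell$.

There are $2^{O(\ell^{d+1})}$ possible records. We claim that two convolutions with the same record have characteristic functions $\varphi,\varphi'$ within $\eta=O(n(3/4)^\ell)$ at every frequency $y$. It is enough to check this for the factors from one cube. Cubes with at most $\ell$ parameters are handled by (F1).

For any other cube, let $\varphi_\theta$ be the Fourier transform of $D_\theta$ at $y$. If $|\varphi_{\theta_0}|\le1/2$, every factor has modulus at most $3/4$, so both products have modulus at most $(3/4)^\ell$. Otherwise $\log(\varphi_\theta/\varphi_{\theta_0})$ is holomorphic and bounded by $1$ on the polydisc. By Cauchy's estimates, its Taylor coefficients in $\zeta$ have absolute sum at most $2^d$, and its remainder after degree $\ell$ is at most $2^{-\ell}$ on the cube. So the logarithms of the two products differ by $O(n2^{-\ell})$. This proves the claim.

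The moment bound gives $|\varphi-\varphi'|=O(n|y|^\alpha)$, and hence $|\varphi-\varphi'|=O(\sqrt{n\eta}\,|y|^{\alpha/2})$. In the Hölder case, the smoothing inequality [21, Chapter V] bounds the distance between the two laws, for every $U\ge1$, by
$$O\Big(\int_{-U}^U\frac{|\varphi-\varphi'|}{|y|}\,dy+U^{-\alpha}\Big)=O\big(\sqrt{n\eta}\,U^{\alpha/2}+U^{-\alpha}\big).$$
In the integer case, Fourier inversion bounds it by the integral alone, with $U=\pi$. In both cases the distance is at most $\delta$ for a suitable $U=O(\delta^{-1/\alpha})$ and $\ell=O(\log(n/\delta))$. ∎

### 5.3 Exponential lengths: a nearly matching lower bound

For exponential lengths with means in $[1,2]$, Theorem 6 gives time $\mathrm{poly}(|I|)\,2^{O(\log^2(n/\epsilon))}$.

**Theorem 7.** *Assume ETH. For exponential lengths with means in $[1,2]$, no algorithm finds an $\epsilon$-optimal path in time*
$$\mathrm{poly}(|I|)\,2^{o(\log^2(1/\epsilon)/\log\log(1/\epsilon))},$$
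*even on acyclic series-parallel graphs with $n\le1/\epsilon$.*

*Proof.* For large $R$ we construct an explicit frame of sign $-1$, dimension $R$ and size $R^{O(R)}$. Put $q=2R+1$, and for $1\le j\le q$ set
$$N=q^5-2,\qquad s=-q^{-3},\qquad\theta_j=1+\frac j{q+1},\qquad\vartheta_j=\frac{\theta_j}{1+\theta_js}\in[1,3].$$
The block has means $\theta_j$, and the deadline is $t=q^5\sum_j\vartheta_j$.

Let $\Pi(z)=\prod_j(1+\theta_jz)$. The transform of $\dot B[u]$ is $-zP_u(z)/\Pi(z)^2$, where
$$P_u(z)=\sum_ju_j\prod_{k\ne j}(1+\theta_kz).$$
Every polynomial of degree less than $q$ arises in this way, with $u_j=P_u(-1/\theta_j)/\prod_{k\ne j}(1-\theta_k/\theta_j)$. For $0\le j\le R$, let $b_j$ correspond to $(z-s)^{2j}$. These vectors are rational and have norm $q^{O(q)}$.

Let $u=\sum_jc_jb_j$ and $z=s+iy$. Then $P_u(z)=\sum_jc_j(-y^2)^j$ is real. The measures defining $g$ and $H$ have mass zero, so there is no pole at $0$, and we may invert on this line:
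$$H(u,u)=\frac1{2\pi}\int zP_u(z)^2\,\Pi(z)^{-N-2}e^{zt}\,dy,\qquad g(b_0)=-\frac1{2\pi}\int\Pi(z)^{-N-1}e^{zt}\,dy.$$
Write $\Pi(z)^{-N-2}e^{zt}=A\rho(y)e^{i\omega(y)}$. Here $A=\Pi(s)^{-N-2}e^{st}$ satisfies $|\log A|=O(q^6s^2)=O(1)$, and
$$\rho(y)=\prod_j(1+\vartheta_j^2y^2)^{-q^5/2},\qquad\omega(y)=q^5\sum_j(\vartheta_jy-\arctan\vartheta_jy).$$

Put $y_0=q^{-2}/3$. For $|y|\le y_0$, the phase $\omega$ has the sign of $y$, and $|\omega|\le9q^6|y|^3\le1/3$. Hence
$$\operatorname{Re}(ze^{i\omega})=s\cos\omega-y\sin\omega\le s/2<0.$$
On $|y|\le q^{-3}$ we have $\rho\ge e^{-5}$, and the integral of $P_u^2$ over this interval is at least $q^{-O(q)}\|c\|^2$. The latter bound follows by rescaling to $[-1,1]$ and expanding in Legendre polynomials, whose coefficients are $2^{O(q)}$.

For $|y|>y_0$ the integrand is $O(\|c\|^2(1+y^2)^{q-q^6/2})$, so that range contributes at most $e^{-\Omega(q^2)}\|c\|^2$. Therefore
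$$H(u,u)\le-q^{-O(q)}\|c\|^2.$$

The integrand of $g(b_0)$ is $A\rho e^{i\omega}\Pi(z)$. On $|y|\le y_0$, the factor $\Pi(z)$ has modulus $\Omega(1)$ and argument at most $1/q$ in absolute value. The same estimates give $|g(b_0)|=\Omega(q^{-3})$. This completes the frame.

Apply the reduction of Theorem 2 with $R=\lceil\sqrt{v/\log v}\,\rceil$. Then $N\ge v$, so the graph has size polynomial in $v$. Moreover,
$$\log(\Gamma W)=O(R\log R+v/R)=O(\sqrt{v\log v}).$$
So the instance can be built in time $2^{o(v)}$, and an accuracy with $\log(1/\epsilon)=\Theta(\sqrt{v\log v})$ suffices. The assumed algorithm would then run in time $2^{o(v)}$, contrary to (E1). ∎

Relaxing the deadline to $(1+\epsilon)t$ does not avoid this bound. In these instances $t=O(n)$ and all path densities are at most $1$, so the relaxation changes each value by only $O(n\epsilon)$.

## 6 Conclusion

For analytic families on a compact parameter box, and under ETH, the rank decides whether on-time routing has a fully polynomial scheme. It also determines the exponent of $1/\epsilon$ up to constants. The Poisson and normal cases of [19] have ranks one and two, while their exponential and Bernoulli cases have infinite rank.

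Several questions remain. We have not classified the exact problem in rank one, or in rank two with a late deadline. The reductions of Theorem 4 use advice, because (F3) does not provide exponentially fine precision in polynomial time. It would also be useful to extend Theorem 1 to unbounded parameter ranges, and to close the $\log\log$ gap between Theorems 6 and 7.
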